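# Sharp conditions for analytically deriving Partial Information Decomposition in stable systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) can be computed analytically whenever one unique information term is zero. Goswami and Merkley gave sufficient conditions for this when two sources depend affinely on a scalar target and carry stable noise of the same index. This work allows different indices and non-affine dependence, and gives conditions that are necessary as well as sufficient. Suppose one source has $n$ independent $\alpha$-stable components and the other has $m$ independent $\beta$-stable components, with $\alpha,\beta<2$. In the affine case, the second source has zero unique information at sufficiently low noise in the first if and only if either $\alpha=\beta$ and $m\le n$, or $\alpha<\beta$ and $m\beta\le(n-1)\alpha$. The same criterion holds for non-affine analytic bi-Lipschitz dependence when $\alpha\le1$, whereas $\alpha>1$ forces affine dependence. We also determine exactly when unique information vanishes in elliptically contoured systems. In particular, two earlier multivariate statements are false as stated, and our results replace them.

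## 1 Introduction

Bivariate PID [2, 3] splits the information that sources $X$ and $Y$ carry about a target $M$ into two unique terms, a redundant term and a synergistic term. Evaluating it requires an optimization over joint distributions, and analytical solutions are rare.

The Gaussian case is now well understood. Barrett [4] solved it for scalar targets, Venkatesh and Schamberg [5] characterized zero unique information for vector targets, and closed forms for vector targets appeared recently [6, 7]. For heavy-tailed noise, the closest work is that of Goswami and Merkley [1]. They generate one source from the other by a linear map followed by independent noise. This construction requires affine dependence on $M$ and a common stability index, and they leave non-affine dependence open.

The main contributions of this work are:

1. For sources with independent stable components, we determine exactly which indices, dimensions and links admit zero unique information (Theorem 1). This gives analytical PIDs for systems with different indices and for non-affine systems.
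2. We bound the noise threshold below which the unique information vanishes. We obtain its exact value or its order of growth in several regimes (Theorem 2).
3. For elliptically contoured sources, we give an explicit necessary and sufficient condition at every noise level (Theorem 3). We also give counterexamples to Theorems 2 and 3 of [1].

These questions belong to the comparison of experiments [8]. For single observations, Boll's theorem [9, 10] reduces the comparison of location experiments to a convolution equation. Hansen and Torgersen [11] found a dimension condition for Gaussian linear experiments with unknown variance, and Theorem 3 has a similar flavor. Jurečková [14] bounded the tail exponent of an equivariant estimator by $n$ times that of the noise. Our converse uses a bound of this type for lists of estimates.

Lou, Bresler and Pananjady [12, 13] use signed deconvolution kernels to obtain approximate reductions between location models, including models with nonlinear links. We also use a signed kernel, but only to remove the bias of a positive one, so the simulation is exact, as in a Bernoulli factory [16]. Our rule for selecting observations is a discrete version of weighted Fekete points [15]. Its analysis uses power counting over scales, in the spirit of [20].

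## 2 Background

**Notation**: Let $[n]=\{1,\dots,n\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\mathbf 1$ be the all-ones vector and $\mathrm i$ the imaginary unit. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of the system. We often use $\langle x+y\rangle\le2\langle x\rangle\langle y\rangle$. The law of $X$ given $M=\theta$ is $P^X_\theta$.

**PID background**: Let $\Delta_P$ be the set of joint laws with the same $(M,X)$ and $(M,Y)$ marginals as $P$. The unique information of [3] is

$$UI(M;Y\backslash X)=\inf_{Q\in\Delta_P}I_Q(M;Y|X).$$

If it is zero and $I(M;[X,Y])<\infty$, the other three terms are

$$RI=I(M;Y),\qquad UI(M;X\backslash Y)=I(M;X)-I(M;Y),\qquad SI=I(M;Y|X).\tag{1}$$

As in [1], an analytical solution means a construction of a minimizing $Q$.

**Stable distribution family**: Throughout, $\alpha,\beta\in(0,2)$ are the stability indices of $X$ and $Y$. In particular, $\beta$ is not a skewness parameter. We use the following standard facts [17, 18].

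(i) A univariate $\alpha$-stable law has Lévy density $c^\pm|x|^{-1-\alpha}$ on $\pm x>0$, and $x^\alpha\Pr(\pm Z>x)\to c^\pm/\alpha$. The coefficients $c^\pm$ add under convolution. We call the law *two-sided* if $c^+,c^->0$. Its density is then $\asymp\langle x\rangle^{-1-\alpha}$.

(ii) The isotropic law on $\mathbb R^d$ with characteristic function $e^{-|t|^\alpha}$ has density $f_{\alpha,d}\asymp\langle x\rangle^{-d-\alpha}$. It is a Gaussian scale mixture whose mixing law does not depend on $d$. We call $f_\alpha=f_{\alpha,1}$ the *standard* law.

(iii) A nondegenerate $\alpha$-stable vector $Z$ satisfies $|\mathbb Ee^{\mathrm it\cdot Z}|=e^{-\|t\|_Z^\alpha}$, where $\|\cdot\|_Z$ is continuous, homogeneous of degree one, and positive away from zero. For $X=hM+Z$, we define the signal-to-noise ratio (SNR) by

$$s(X)=\max_{t\ne0}|t\cdot h|/\|t\|_Z .$$

Each noise vector is independent of $M$. The dependence between the two sources is arbitrary.

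## 3 A necessary and sufficient condition for zero unique information

Write $X\succeq Y$ if a single Markov kernel maps $P^X_\theta$ to $P^Y_\theta$ for every $\theta\in\mathbb R$. Call the prior $P(M)$ *rich* if its support is $\mathbb R$, or if $\alpha\ge1$ and its support has a finite limit point. The next statement adapts a familiar equivalence [3, 5] to the systems of Sec. 4.

**Proposition 1.** *If $X\succeq Y$, then for every prior $\Delta_P$ contains a Markov chain $M\to X\to Y$, and $UI(M;Y\backslash X)=0$. Conversely, if $UI(M;Y\backslash X)=0$ for one rich prior, then $X\succeq Y$.*

*Proof.* See Appx. A. $\square$

## 4 Computing PID for stable distributions

### 4.1 PID of stable systems with independent components

A *link* is a smooth function $g:\mathbb R\to\mathbb R$ with $\inf|g'|>0$ and $\sup|g^{(k)}|\le A^kk!$ for some $A$ and all $k\ge1$. Links are analytic and bi-Lipschitz. Examples are nonconstant affine maps and $\theta+\frac12\sin\theta$.

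System 1: The sources are

$$X_i=h_iM+\varepsilon Z_i\quad(i\in[n]),\qquad Y_j=g_j(M)+Z_j'\quad(j\in[m]).$$

Here $h_i\neq0$, $\varepsilon>0$, and the $g_j$ are links. The $Z_i$ are independent two-sided $\alpha$-stable variables, and the $Z'_j$ are independent two-sided $\beta$-stable variables.

System 1 of [1] takes this form after inverting its mixing matrices, removing offsets and discarding components of zero gain. It is the case of symmetric noise, affine links and $\alpha=\beta$.

**Theorem 1.** *For System 1 there is a threshold $\varepsilon^*\in[0,\infty)$, independent of the prior, with the following properties.*

- *If $\varepsilon<\varepsilon^*$, then for every prior $\Delta_P$ contains a Markov chain $M\to X\to Y$, and $UI(M;Y\backslash X)=0$.*
- *If $\varepsilon>\varepsilon^*$, then $UI(M;Y\backslash X)>0$ for every rich prior.*

*Moreover, $\varepsilon^*>0$ if and only if both of the following hold:*

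*(a) either $\alpha=\beta$ and $m\le n$, or $\alpha<\beta$ and $m\beta\le(n-1)\alpha$;*

*(b) either $\alpha\le1$, or every $g_j$ is affine.*

*Proof.* See Appx. B. $\square$

For example, seven sufficiently accurate Cauchy components dominate four components of index $3/2$ with any links, so (1) gives the PID. Six Cauchy components never do, however accurate they are.

The Markov chain is built in two steps. We select $m$ of the $n$ observations so that their joint error has tails as light as those of $Y$. We then add noise, together with a small signed correction that makes the output law exact.

**Corollary 1.** *Let $\alpha\le1$, and replace each $h_iM$ in System 1 by a link $h_i(M)$. Then $X\succeq Y$ for some $\varepsilon>0$ if and only if (a) holds.*

*Proof.* The inverse of a link is a link, by the holomorphic inverse function theorem on discs of a fixed radius. Apply Theorem 1 with $n=m=1$, once with target $M$ and once with target $h_i(M)$. Each of the two observations $M+\varepsilon Z_i$ and $h_i(M)+\varepsilon' Z_i$ then dominates the other when its own noise level is small enough. The claim follows from Theorem 1 by transitivity. $\square$

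**Theorem 2.** *In System 1, let all noise variables be standard and let $g_j(M)=g_jM$.*

*(a) Suppose $\alpha=\beta$ and $m\le n$. Put $\kappa=\alpha/(\alpha-1)$ if $\alpha>1$, and $\kappa=\infty$ otherwise. Then*

$$\max_{B_1,\dots,B_m}\ \min_{j}\frac{\|h_{B_j}\|_\kappa}{|g_j|}\ \le\ \varepsilon^*\ \le\ \frac{\|h\|_\kappa}{\|g\|_\kappa},$$

*where the $B_j$ range over disjoint nonempty subsets of $[n]$. The bounds coincide if $m=1$. For unit gains, they also coincide if $\alpha\le1$ or if $m$ divides $n$.*

*(b) Suppose all gains are one, $1\le\alpha<\beta$, and $n\ge3m$. Then $\varepsilon^*\asymp(n/m)^{1-1/\beta}$, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* See Appx. C. $\square$

### 4.2 PID of elliptically contoured stable systems

System 2: The sources are $X=H_XM+Z\in\mathbb R^{d_X}$ and $Y=H_YM+Z'\in\mathbb R^{d_Y}$, with $H_X,H_Y\ne0$. The noise characteristic functions are $\exp(-(t^T\Sigma_Xt)^{\alpha/2})$ and $\exp(-(t^T\Sigma_Yt)^{\beta/2})$, with $\Sigma_X,\Sigma_Y$ positive definite. Here $s(X)^2=H_X^T\Sigma_X^{-1}H_X$, and likewise for $Y$.

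**Theorem 3.** *In System 2, $X\succeq Y$ if and only if*

$$\alpha=\beta,\qquad s(Y)\le s(X),\qquad d_Y\le d_X .$$

*Hence, for a rich prior, both unique informations are positive exactly when $\alpha\ne\beta$ or $(d_X-d_Y)(s(X)-s(Y))<0$.*

*Proof.* See Appx. D. $\square$

### 4.3 Comparison with the earlier stable results

Theorems 2 and 3 of [1] assert that, for a common index, $s(Y)\le s(X)$ alone implies $UI(M;Y\backslash X)=0$. This fails already for Cauchy noise.

Let $M$ be Gaussian, let $Y=(M+C_1,M+C_2)$ with independent standard Cauchy errors, and let $X=Y_1$. Both SNRs equal one, but

$$UI(M;Y\backslash X)\ge I(M;Y)-I(M;X)=I(M;Y_2|Y_1)>0.$$

The same argument applies to $Y=(M,0)+Z'$ with isotropic Cauchy noise, because the conditional scale of $Y_2$ is then proportional to $\langle Y_1-M\rangle$. The proofs in [1] check a proposed characteristic function only along lines through the origin, which does not establish positive definiteness.

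The univariate Theorem 1 of [1] is correct, and its converse follows from classical theory. After normalizing to $X=M+Z$ and $Y=M+Z'$, its hypotheses read $\alpha=\beta$ and $c_X^\pm\le c_Y^\pm$. Boll's theorem [9, 10] says that $X\succeq Y$ holds exactly when the law of $Z$ is a convolution factor of the law of $Z'$. This implies $\liminf x^\alpha\Pr(\pm Z'>x)\ge c_X^\pm/\alpha$. Together with $\alpha\le\beta$ from Lemma 1 below, it forces those hypotheses.

## 5 Discussion and Limitations

Two separate obstructions govern unique information in stable systems. Smoothness in the target gives $\alpha\le\beta$, the SNR inequality, and the affine restriction for $\alpha>1$. Large errors give the restrictions on dimension. Theorem 1 shows that nothing else obstructs domination at low noise.

**Limitations and Future Work**: We do not obtain $\varepsilon^*$ in closed form for general System 1, and we do not evaluate the PID when both unique informations are positive. Theorem 1 excludes totally skewed components. All converses assume a rich prior, and the target is scalar throughout.

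## References

[1] C. Goswami and A. Merkley. Analytically deriving Partial Information Decomposition for affine systems of stable and convolution-closed distributions. *NeurIPS*, 2024.

[2] P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

[3] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay. Quantifying unique information. *Entropy*, 16:2161–2183, 2014.

[4] A. B. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Phys. Rev. E*, 91:052802, 2015.

[5] P. Venkatesh and G. Schamberg. Partial information decomposition via deficiency for multivariate Gaussians. *ISIT*, 2022.

[6] A. Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

[7] O. Sheelo, T. Golan, and A. Pakman. Gaussian BROJA partial information decomposition in closed form. arXiv:2610.13464, 2026.

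[8] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24:265–272, 1953.

[9] C. H. Boll. *Comparison of experiments in the infinite case*. PhD thesis, Stanford University, 1955.

[10] E. L. Lehmann. Comparing location experiments. *Ann. Statist.*, 16:521–533, 1988.

[11] O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 2:367–373, 1974.

[12] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[13] M. Lou, G. Bresler, and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

[14] J. Jurečková. Tail-behavior of location estimators. *Ann. Statist.*, 9:578–585, 1981.

[15] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

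[16] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4:213–219, 1994.

[17] J. P. Nolan. *Univariate Stable Distributions*. Springer, 2020.

[18] R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.*, 95:263–273, 1960.

[19] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Translations*, no. 4, 1949.

[20] S. Weinberg. High-energy behavior in quantum field theory. *Phys. Rev.*, 118:838–849, 1960.

## A Proof of Proposition 1

We first measure how smoothly a stable source depends on the target. For $X=hM+Z$ with noise density $f$, put $N_k(X)=\|(h\cdot\nabla)^kf\|_1$. This is the supremum of $|\partial_\theta^k\mathbb E_\theta F(X)|$ over $\theta$ and measurable $|F|\le1$.

**Lemma 1.** *Let $Z$ be a nondegenerate $\alpha$-stable vector in $\mathbb R^d$, let $h\ne0$, and put $s=s(X)$. There is a constant $C$ such that, for all $k\ge1$,*

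$$s^k\Big(\frac{k}{e\alpha}\Big)^{k/\alpha}\le N_k(X)\le Ck^Cs^k\Big(\frac{k}{e\alpha}\Big)^{k/\alpha}.$$

*Consequently, if $Y$ is such a source of index $\beta$ and $X\succeq Y$, then $\alpha\le\beta$. If also $\alpha=\beta$, then $s(Y)\le s(X)$.*

*Proof.* Taking Fourier transforms gives $N_k\ge\sup_t|t\cdot h|^ke^{-\|t\|_Z^\alpha}$, which is the lower bound.

For the upper bound, remove from $Z$ the independent compound Poisson part formed by jumps larger than one. The remainder has characteristic function $e^{-\psi}$, where $\operatorname{Re}\psi\ge\|t\|_Z^\alpha-C$ and each derivative of $\psi$ of positive order is $O(\langle t\rangle)$. Convolution with a probability measure does not increase $L^1$ norms. For $k\ge d$, Cauchy–Schwarz and Plancherel therefore give

$$N_k\lesssim\sum_{|j|\le d}\big\|\partial^j[(t\cdot h)^ke^{-\psi}]\big\|_2\lesssim k^ds^k\sup_{r\ge0}r^{k-d}(1+r)^{3d}e^{-r^\alpha}.$$

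Maximizing over $r$ proves the upper bound.

Finally, $X\succeq Y$ implies $N_k(Y)\le N_k(X)$. Take $k$-th roots and let $k\to\infty$. $\square$

*Proof of Proposition 1.* If $K$ realizes $X\succeq Y$, then $Q_{MC}=P(M,X)K(Y|X)$ lies in $\Delta_P$ and has zero conditional mutual information.

Conversely, take $Q_j\in\Delta_P$ with $I_{Q_j}(M;Y|X)\to0$. The set $\Delta_P$ is tight and weakly closed, so we may assume $Q_j\to Q\in\Delta_P$. For bounded continuous $u$ and $v$, put $\bar u(X)=\mathbb E[u(M)|X]$. Pinsker's inequality gives

$$\mathbb E_{Q_j}[(u(M)-\bar u(X))\,v(X,Y)]\to0.$$

The law of $X$ is fixed, so we can approximate $\bar u$ in $L^1$ by bounded continuous functions and pass to the limit. Thus $M\to X\to Y$ under $Q$. The kernel $K=Q(Y|X)$ maps $P_\theta^X$ to $P_\theta^Y$ for almost every $\theta$ under the prior.

At each fixed frequency, the characteristic functions of $KP^X_\theta$ and $P_\theta^Y$ are continuous in $\theta$. They therefore agree on the support of the prior. If $\alpha\ge1$, both are real analytic in $\theta$, the first by Lemma 1. Richness now gives equality for all $\theta$. $\square$

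## B Proof of Theorem 1

Adding independent stable noise raises $\varepsilon$, so the values of $\varepsilon$ for which $X\succeq Y$ form an initial interval. Let $\varepsilon^*$ be its supremum, or zero if it is empty. It is finite, because $N_1(X)$ is proportional to $1/\varepsilon$ and must bound $|\partial_\theta\mathbb E_\theta e^{\mathrm iY_1}|$. Proposition 1 gives the two threshold statements. It remains to decide when $\varepsilon^*>0$.

### B.1 Necessity

Suppose $X\succeq Y$ for some fixed $\varepsilon$.

**The indices satisfy $\alpha\le\beta$.** Fix $j$ and put $F_t(\theta)=e^{\mathrm itg_j(\theta)}$. If $\gamma$ is the scale of $Z_j'$, the characteristic function of $Y_j$ gives

$$\|F_t^{(k)}\|_\infty\le e^{|\gamma t|^\beta}N_k(X)\le e^{|\gamma t|^\beta}C^kk^{k/\alpha}.\tag{2}$$

Kolmogorov's inequality [19] states that $\|F'\|_\infty\le\frac\pi2\|F\|_\infty^{1-1/k}\|F^{(k)}\|_\infty^{1/k}$ on $\mathbb R$. Applied to $\operatorname{Re}F_t$, it yields $\|F_t^{(k)}\|_\infty\ge(c|t|)^k$. Taking $t=k^{1/\beta}$ and letting $k\to\infty$ proves $\alpha\le\beta$.

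**Condition (b) holds.** If $\alpha>1$, then (2) shows that $F_1$ and $F_{-1}$ extend to entire functions of finite order. Their product is one, so $F_1$ has no zeros. By Hadamard's factorization theorem, $g_j$ is a polynomial. Its derivative is bounded, so it is affine.

**The dimensions satisfy (a).** Divide $X_i$ by $h_i$. For large $L$, put $I_l=[4lL,(4l+1)L]$ for $0\le l\le m$. Let $p_l$ be the density of $X$ when $\theta$ is uniform on $I_l$.

Consider the list of $m$ points $g_j^{-1}(Y_j)$. Given $\theta$, the probability that all of them are farther than $L$ from $\theta$ is $O(L^{-m\beta})$. On the other hand, any list of $m$ points is farther than $L$ from at least one of the $m+1$ intervals. Since the list can be generated from $X$, summing over $l$ gives

$$\int\min_lp_l(x)\,dx\lesssim L^{-m\beta}.\tag{3}$$

On $[0,L]^n$, every $p_l$ is $\gtrsim L^{-n(1+\alpha)}$. Hence (3) gives $m\beta\le n\alpha$. This settles the case $\alpha=\beta$.

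If $\alpha<\beta$, it follows that $n>m$. Consider the box in which $x_{l+1}\in I_l$ for $0\le l\le m$ and all other coordinates lie in $I_0$. Integrating over those $\theta\in I_l$ within distance one of $x_{l+1}$ shows that $p_l\gtrsim L^{-1-(n-1)(1+\alpha)}$ on this box. Its volume is $L^n$, so (3) gives $m\beta\le(n-1)\alpha$.

### B.2 Selecting observations with light joint tails

In this subsection, $\alpha<\beta<2$ and $m\beta\le(n-1)\alpha$. Put

$$a=1+\alpha,\qquad\delta=\beta-\alpha,\qquad z=n-m-1.$$

The hypothesis reads $m\delta\le z\alpha$, so $z\ge1$. The number $\sigma=\delta/z$ satisfies

$$\sigma m\le\alpha,\qquad\sigma<2-\alpha.\tag{4}$$

**Lemma 2.** *Let $\lambda_j=\frac1{2(m+1)}+\frac14\mathbb I[j\in\{0,m\}]$ for $0\le j\le m$. Uniformly in $y_0\le\dots\le y_m$,*

$$\int_{\mathbb R}\prod_j\langle u-y_j\rangle^{-a\lambda_j}\,du\lesssim\prod_{j,k}\langle y_j-y_k\rangle^{-\sigma\lambda_j}.$$

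*Proof.* The weights sum to one. Let $D_{jk}$ be the largest $\langle y_l-y_{l-1}\rangle$ among the gaps between indices $j$ and $k$. Put $D_{jj}=1$ and $D=D_{0m}$. Then $D_{jk}\asymp\langle y_j-y_k\rangle$.

For $r\ge1$, the blocks $C_j(r)=\{k:D_{jk}\le r\}$ partition the indices. Define

$$G(r)=\sigma\sum_j\lambda_j\big(m+1-|C_j(r)|\big),\qquad\Gamma=\int_1^\infty G(r)\frac{dr}r=\log\prod_{j,k}D_{jk}^{\sigma\lambda_j}.$$

We have $G\le\sigma m\le\alpha$, and $G(r)=0$ for $r\ge D$. We claim that every block $C$ at a level $r<D$ satisfies

$$a(1-\lambda(C))\ge G(r)+\eta,\qquad\eta=(2-\alpha-\sigma)/8>0.\tag{5}$$

Indeed, $G(r)\le\sigma\big(m-(|C|-1)\lambda(C)\big)$. The block misses $0$ or $m$, so

$$\lambda(C)\le\bar\lambda:=(1+2v)/4\le3/4,\qquad\text{where }v=|C|/(m+1).$$

The function $\ell\mapsto a(1-\ell)-\sigma(m-(|C|-1)\ell)$ is decreasing by (4), so it suffices to bound it at $\bar\lambda$. The identity $\frac32(1-\bar\lambda)-(1-v\bar\lambda)=(2v-1)^2/8$ gives

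$$m-(|C|-1)\bar\lambda=(m+1)(1-v\bar\lambda)-(1-\bar\lambda)\le\tfrac{3m+1}2(1-\bar\lambda).$$

The value at $\bar\lambda$ is therefore at least $(1-\bar\lambda)(a-\frac32\alpha-\frac12\sigma)\ge\eta$. This proves (5).

Now let $y_l$ be a nearest point to $u$, and put $R=\langle u-y_l\rangle$. Then $\langle u-y_j\rangle\gtrsim\max(R,D_{lj})$ for every $j$, and

$$\log\prod_j\max(R,D_{lj})^{a\lambda_j}=\log R+\int_1^R\alpha\,\frac{dr}r+\int_R^\infty a\big(1-\lambda(C_l(r))\big)\frac{dr}r.$$

If $R\le D$, this is at least $\log R+\Gamma+\eta\log(D/R)$. If $R>D$, it is at least $\log R+\Gamma+\alpha\log(R/D)$. The integrand of the lemma is thus

$$\lesssim e^{-\Gamma}R^{-1}\min\{(R/D)^\eta,(D/R)^\alpha\}.$$

For each $l$, this integrates over $u$ to $O(e^{-\Gamma})$, uniformly in $D$. $\square$

For $x\in\mathbb R^n$ and $S\subseteq[n]$, define

$$\Pi(S)=\prod_{j\in S}\prod_{l\in[n]}\langle x_j-x_l\rangle^{-1-\alpha}\prod_{\substack{j,k\in S\\ j<k}}\langle x_j-x_k\rangle^{1+\beta}.$$

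Let $S(x)$ be the lexicographically first maximizer among sets of size $m$, and put $W(x)=(x_j)_{j\in S(x)}$. Note that $W(x+\theta\mathbf 1)=W(x)+\theta\mathbf 1$.

**Lemma 3.** *If $Z_1,\dots,Z_n$ are independent standard $\alpha$-stable variables, then $W(Z)$ has a density that is $\lesssim\prod_{j=1}^m\langle w_j\rangle^{-1-\beta}$.*

*Proof.* Fix a set $S$ of size $m$ and the coordinates $x_S$. Put

$$\Psi(u)=\prod_{j\in S}\langle x_j-u\rangle^{\delta}\prod_{i\notin S}\langle x_i-u\rangle^{-a}.$$

The density of $Z$ is $\asymp\Psi(0)\prod_{j\in S}\langle x_j\rangle^{-1-\beta}$. It therefore suffices to prove, uniformly in $x_S$, that

$$\int\mathbb I[S(x)=S]\,\Psi(0)\,dx_{S^c}\lesssim1.\tag{6}$$

*Step 1: moving the evaluation point to an unselected observation.* For $i\notin S$, let

$$r_i=\tfrac12\big\langle\operatorname{dist}(x_i,\{0\}\cup\{x_j:j\in S\})\big\rangle .$$

Then $r_i\ge\frac12$ and $|r_i-r_l|\le\frac12|x_i-x_l|$. We claim that

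$$\Psi(0)\lesssim\sum_{i\notin S}r_i^{-a}\,\Psi(x_i).\tag{7}$$

Consider $F(\zeta)=\prod_{j\in S}|\zeta-x_j|^\delta\prod_{i\notin S}|\zeta-x_i|^{-a}$ on the complex plane with the closed discs $|\zeta-x_i|\le r_i$ removed. It is subharmonic there, and it vanishes at infinity because $a(n-m)>\delta m$. The point $\mathrm i$ lies outside all the discs, and $F(\mathrm i)=\Psi(0)$.

By the maximum principle, $\Psi(0)\le F(\zeta)$ for some $\zeta$ with $|\zeta-x_i|=r_i$ for one $i\notin S$ and $|\zeta-x_l|\ge r_l$ for all $l\notin S$. For $j\in S$, we have $|\zeta-x_j|\le2\langle x_i-x_j\rangle$. For $l\notin S$ with $l\neq i$, we have $|\zeta-x_l|\ge\frac12$ and

$$2|\zeta-x_l|\ge r_l+|x_i-x_l|-r_i\ge\tfrac12|x_i-x_l|.$$

Hence $F(\zeta)\lesssim r_i^{-a}\Psi(x_i)$, which proves (7).

*Step 2: using the optimality of $S$.* Fix $i\notin S$ and put $T=S\cup\{i\}$. For $j\in T$, define

$$\Lambda_j=\frac{\Pi(T)}{\Pi(T\setminus\{j\})}=\prod_{k\in T}\langle x_j-x_k\rangle^\delta\prod_{l\notin T}\langle x_j-x_l\rangle^{-a}.$$

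On the event $S(x)=S$, we have $\Psi(x_i)=\Lambda_i=\min_{j\in T}\Lambda_j$.

Give the $m+1$ points $x_T$, in increasing order, the weights of Lemma 2. The minimum is at most $\prod_j\Lambda_j^{\lambda_j}$. Integrating this product over the $z$ coordinates outside $T$ gives

$$\prod_{j,k\in T}\langle x_j-x_k\rangle^{\delta\lambda_j}\Big(\int\prod_{j\in T}\langle u-x_j\rangle^{-a\lambda_j}du\Big)^z\lesssim1,$$

by Lemma 2 and $\sigma z=\delta$. Finally, $r_i$ depends only on $x_T$, and $\int r_i^{-a}dx_i\lesssim1$. Together with (7), this proves (6). $\square$

### B.3 Sufficiency

Assume (a) and (b). Rescaling and adding independent noise turns $X$ into a source with unit gains and standard noise, at a level that is a fixed multiple of $\varepsilon$. Each $Z_j'$ has a symmetric $\beta$-stable convolution factor. So, after rescaling the links, we may assume that $X=M\mathbf 1+\varepsilon Z$ and that all noise variables are standard.

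If $\alpha=\beta$, we generate each $Y_j$ separately from $X_j$. It then suffices to treat $n=m=1$, where we put $W(x)=x$. If $\alpha<\beta$, we use the map $W$ of Appx. B.2. In both cases,

$$U=W(Z)\text{ has a density}\ \lesssim\prod_j\langle u_j\rangle^{-1-\beta}.\tag{8}$$

Below, $\varepsilon\le1$, and no constant depends on $\varepsilon$, $\theta$, $y$ or $k$.

**Part 1: Specifying $Q_{MC}(M,X,Y)$**

Put $V(w,y)=\prod_jf_\beta(y_j-g_j(w_j))$. The density we must produce is $v(\theta,y)=V(\theta\mathbf 1,y)$.

*Derivatives of $V$.* The Gaussian mixture representation gives $f_\beta'(x)=-2\pi xf_{\beta,3}(x,0,0)$, so $|f_\beta'|\lesssim f_\beta$. Write $f_\beta$ as the $k$-fold convolution of $k^{1/\beta}f_\beta(k^{1/\beta}\cdot)$ and differentiate each factor once. Since $\alpha\le\beta$, this gives, for some $A\ge1$,

$$|f_\beta^{(k)}|\le C^kk^{k/\beta}f_\beta\le A^k(k!)^{1/\alpha}f_\beta.$$

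A bound of the same form holds for $\theta\mapsto f_\beta(y_j-g_j(\theta))$. For affine $g_j$ this is immediate. Otherwise $\alpha\le1$, and we use Faà di Bruno's formula with $F=f_\beta(y_j-\cdot)$ and $g=g_j$:

$$\frac{(F\circ g)^{(k)}}{k!}=\sum_{l=1}^k\frac{F^{(l)}\circ g}{l!}\sum_{\substack{k_1+\dots+k_l=k\\k_i\ge1}}\prod_{i=1}^l\frac{g^{(k_i)}}{k_i!}.$$

It has $2^{k-1}$ terms, and $(l!)^{1/\alpha-1}\le(k!)^{1/\alpha-1}$, which gives the bound.

Write $\partial=\sum_j\partial/\partial w_j$. After enlarging $A$, the product rule yields

$$|\partial^kV|+|\nabla_w\partial^kV|\le A^{k+1}(k!)^{1/\alpha}V\qquad(k\ge0).\tag{9}$$

*The bias.* Plugging the selected observations into $V$ leaves the bias

$$b(\theta,y)=v(\theta,y)-\mathbb E\,V(\theta\mathbf 1+\varepsilon U,y).$$

With $\tau=\varepsilon^{1/2}+\varepsilon^{\beta/2}$, we claim that

$$|\partial_\theta^kb|\lesssim\tau A^k(k!)^{1/\alpha}\,v\qquad(k\ge0).\tag{10}$$

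To prove this, put $s=g_j^{-1}(y_j)-\theta$. Then $f_\beta(y_j-g_j(\theta+\varepsilon u))\asymp\langle s-\varepsilon u\rangle^{-1-\beta}$. For $R\ge0$,

$$\int_{|u|>R}\langle s-\varepsilon u\rangle^{-1-\beta}\langle u\rangle^{-1-\beta}du\lesssim\big(\langle R\rangle^{-\beta}+\varepsilon^\beta\big)\langle s\rangle^{-1-\beta}.\tag{11}$$

Indeed, where $|\varepsilon u|\le\langle s\rangle/2$, the first factor is $\lesssim\langle s\rangle^{-1-\beta}$. Elsewhere the second factor is $\lesssim\varepsilon^{1+\beta}\langle s\rangle^{-1-\beta}$, while the first has integral $O(1/\varepsilon)$.

Now $\partial_\theta^kb=\mathbb E[\partial^kV(\theta\mathbf 1,y)-\partial^kV(\theta\mathbf 1+\varepsilon U,y)]$. On the event $\|U\|_\infty\le\varepsilon^{-1/2}$, the case $k=0$ of (9) shows that $V\asymp v$ along the segment between the two arguments. The mean value theorem and (9) then give (10) on this event, with factor $\varepsilon^{1/2}$.

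On the complement, bound the two terms separately by (9). Use (8), and apply (11) with $R=\varepsilon^{-1/2}$ in one coordinate and $R=0$ in the others. This gives the factor $\varepsilon^{\beta/2}$ and proves (10).

*A localizing weight.* If $n=1$, put $\omega=1$. If $n>1$, choose a nonzero even function $\chi\ge0$ in $C_c^\infty(\mathbb R\setminus\{0\})$, and put

$$\omega(x)=\prod_{i=2}^n\omega_0(x_i-x_1),\qquad\omega_0(u)=\int e^{\mathrm isu}\chi(s)\,ds.$$

The function $\omega_0$ is real and Schwartz. Define the finite signed measure $q(du)=\mathbb E[\omega(Z);Z_1\in du]$.

For $n=1$, its Fourier transform is $\hat q(t)=e^{-|t|^\alpha}$. For $n>1$,

$$\hat q=e^{-|\cdot|^\alpha}*\big(\chi e^{-|\cdot|^\alpha}\big)^{*(n-1)}.$$

In the latter case, $\hat q$ is even and smooth, each of its derivatives is bounded, and $\hat q(t)\gtrsim e^{-2|t|^\alpha}$.

*Deconvolution.* For $B>0$, define

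$$\Phi(t)=\sum_{k\ge0}\frac{(Bt)^{2k}}{((2k)!)^{1/\alpha}}.$$

The term with the largest $2k\le(B|t|/e)^\alpha$ shows that $\Phi(t)\ge e^{-2}\exp((B|t|/e)^\alpha)$. Terms with $2k\ge e(2B|t|)^\alpha$ are at most $4^{-k}$, so $|\Phi^{(j)}(t)|\le C_{j,B}\langle t\rangle^{\alpha j}\Phi(t)$. In particular, $1/\Phi$ is Schwartz.

Put $J=3m+2$ and fix $B$ with $(B/e)^\alpha>2(J+1)$. Let $\xi$ be the real even function with Fourier transform $1/(\hat q\Phi)$. Then

$$|\xi(u)|\lesssim\langle u\rangle^{-J}\quad(n>1),\qquad|\xi(u)|\lesssim\langle u\rangle^{-1-\alpha}\quad(n=1).\tag{12}$$

For $n>1$, this holds because the derivatives of $1/(\hat q\Phi)$ up to order $J$ are integrable.

For $n=1$, write $|t|^\alpha=\psi(t)+\hat\mu(0)-\hat\mu(t)$, where $\mu$ is the Lévy measure restricted to $|x|>1$. Here $0\le\psi\le|t|^\alpha$, and the derivatives of $\psi$ are $O(\langle t\rangle)$. Thus $e^\psi/\Phi$ is Schwartz, and $\xi$ is a Schwartz function convolved with $e^{\hat\mu(0)}\sum_k(-\mu)^{*k}/k!$. For $k\ge1$, the density of $\mu^{*k}$ is at most $C^k\langle u\rangle^{-1-\alpha}$, which proves (12).

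For $AB\varepsilon\le\frac12$, define

$$\tilde b=\sum_{k\ge0}\frac{(-1)^k(B\varepsilon)^{2k}}{((2k)!)^{1/\alpha}}\,\partial_\theta^{2k}b,\qquad\rho(\theta,y)=\int\xi(u)\,\tilde b(\theta+\varepsilon u,y)\,du.$$

By (10), the series converges uniformly and $|\tilde b|\lesssim\tau v$. It follows from (12) that

$$|\rho(\theta,y)|\lesssim\tau\,v(\theta,y).\tag{13}$$

For $n>1$ this uses $v(\theta+\varepsilon u,y)\lesssim\langle u\rangle^{3m}v(\theta,y)$. For $n=1$ it uses (11) with $R=0$.

Put $W_\varepsilon(x)=\varepsilon W(x/\varepsilon)$. We take $Q_{MC}=P(M,X)K(Y|X)$, where

$$K(y|x)=V(W_\varepsilon(x),y)+\omega(x/\varepsilon)\,\rho(x_1,y).\tag{14}$$

**Part 2: Showing $Q_{MC}(M,X,Y)\in\Delta_P$**

*The kernel is nonnegative.* We have

$$v(x_1,y)\lesssim V(W_\varepsilon(x),y)\prod_j\langle W_\varepsilon(x)_j-x_1\rangle^3 .$$

Every coordinate of $W_\varepsilon(x)$ is one of the $x_i$, and $\omega_0$ is Schwartz. Hence the product over $j$, multiplied by $|\omega(x/\varepsilon)|$, is bounded uniformly in $x$ and $\varepsilon\le1$. By (13), the second term of (14) is at most $C\tau$ times the first in absolute value. So $K\ge0$ for small $\varepsilon$.

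*The kernel has mass one.* We have $\int b(\theta,y)\,dy=0$ for every $\theta$. By (10) and dominated convergence, the same holds for each $\partial_\theta^kb$, for $\tilde b$ and for $\rho$. Thus $\int K(y|x)\,dy=1$.

*The output law is exact.* Given $M=\theta$, we have $W_\varepsilon(X)=\theta\mathbf 1+\varepsilon U$ and $\omega(X/\varepsilon)=\omega(Z)$. Therefore

$$\mathbb E_\theta K(y|X)=v(\theta,y)-b(\theta,y)+\int(q*\xi)(u)\,\tilde b(\theta+\varepsilon u,y)\,du.\tag{15}$$

Fix $y$. The Fourier transform of $q*\xi$ is $1/\Phi$. If $\tilde b$ is replaced by its $L$-th partial sum, the last term of (15) becomes the Fourier multiplier $\Phi_L(\varepsilon t)/\Phi(\varepsilon t)$ applied to the bounded function $b(\cdot,y)$. Here $\Phi_L$ is the corresponding partial sum of $\Phi$.

These multipliers converge to one locally uniformly with all derivatives, and the partial sums converge to $\tilde b$ uniformly. So the last term of (15) agrees with $b(\cdot,y)$ against every test function whose Fourier transform lies in $C_c^\infty$. Such test functions are dense in the Schwartz space, and both functions are bounded and continuous. They are therefore equal.

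Hence $\mathbb E_\theta K(y|X)=v(\theta,y)$ for all $\theta$ and $y$. Thus $X\succeq Y$ and $Q_{MC}\in\Delta_P$ for all small $\varepsilon$, which completes the proof of Theorem 1. $\square$

## C Proof of Theorem 2

**Part (a).** Here $s(X)=\|h\|_\kappa/\varepsilon$ and $s(Y)=\|g\|_\kappa$. Lemma 1 gives the upper bound.

The lower bound applies the linear construction of [1] to disjoint blocks. Choose $t$ supported on $B_j$ with $t\cdot h=g_j$ and $\|t\|_\alpha=|g_j|/\|h_{B_j}\|_\kappa$. Then $t\cdot X$ equals $g_jM$ plus symmetric stable noise of scale $\varepsilon\|t\|_\alpha$. If this scale is at most one, adding independent noise produces $Y_j$. Disjoint blocks give conditionally independent outputs.

For unit gains, the bounds are $\lfloor n/m\rfloor^{1/\kappa}$ and $(n/m)^{1/\kappa}$. This gives the stated cases of equality.

**Part (b).** Since $\beta<2\le2\alpha$, Theorem 1 provides $\varepsilon_0=\varepsilon_0(\alpha,\beta)>0$ such that three components at noise level $\varepsilon_0$ generate $M+Z_1'$. By scaling, three components at level $\varepsilon$ generate $M+(\varepsilon/\varepsilon_0)Z_1'$.

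Average $r=\lfloor n/(3m)\rfloor$ independent such outputs for each $j$. The resulting noise has scale $(\varepsilon/\varepsilon_0)r^{1/\beta-1}$. Hence $\varepsilon^*\ge\varepsilon_0r^{1-1/\beta}$.

Conversely, suppose $X\succeq Y$. The constant $C_\alpha=\sum_k2^{-k}\|f_\alpha^{(k)}\|_1/k!$ is finite by Lemma 1, because $\alpha\ge1$. Evaluating the Fourier transform at $t\mathbf 1$ gives $N_k(Y)\ge(mt)^ke^{-mt^\beta}$ for $t>0$. By the product rule,

$$e^{m(\varepsilon t/2-t^\beta)}\le\sum_k\frac{(\varepsilon/2)^k}{k!}N_k(Y)\le\sum_k\frac{(\varepsilon/2)^k}{k!}N_k(X)\le C_\alpha^n .$$

Taking $t=(\varepsilon/4)^{1/(\beta-1)}$ gives $(\varepsilon/4)^{\beta/(\beta-1)}\le(n/m)\log C_\alpha$. $\square$

## D Proof of Theorem 3

Invertible linear maps reduce the sources to $X=s(X)Me_1+Z$ and $Y=s(Y)Me_1+Z'$. Here the noise is isotropic and $e_1$ is the first coordinate vector.

**Sufficiency.** Put $c=s(Y)/s(X)\le1$. Keep the first $d_Y$ coordinates of $X$, multiply them by $c$, and add independent isotropic noise of scale $(1-c^\alpha)^{1/\alpha}$. Given $M$, the result has the law of $Y$.

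**Necessity.** Suppose $X\succeq Y$. Lemma 1 gives $\alpha\le\beta$.

Apply the argument for (3) with $m=1$ and the single estimate $Y_1/s(Y)$. On the ball $|x|\le L$, both mixture densities of $X$ are $\gtrsim L^{-d_X-\alpha}$. Thus $L^{-\alpha}\lesssim L^{-\beta}$, so $\alpha=\beta$. Lemma 1 now gives $s(Y)\le s(X)$.

Finally, the density bounds of Sec. 2 give $P_L^X\le CL^{d_X+\alpha}P_0^X$ for $L\ge1$. A Markov kernel preserves this inequality, so $P_L^Y\le CL^{d_X+\alpha}P_0^Y$. Evaluating the continuous densities at $s(Y)Le_1$ gives $1\lesssim L^{d_X-d_Y}$. Hence $d_Y\le d_X$.

The statement about the two unique informations follows by applying this criterion and Proposition 1 in both directions, with richness required for each source's index. $\square$
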